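# Fair Client Selection with Constant Regret for Federated Learning under Adversarial Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each round of federated learning (FL), a server invites $k$ of $K$ clients, and some of them fail to return an update. The server would like many returned updates, spread fairly over the clients. We ask which tradeoffs between these two goals can be learned when failures are adversarial and are observed only for invited clients.

For the $\alpha$-fair utility of the returned-update counts, with $0<\alpha<1$, we give an algorithm whose regret against the best fixed selection probabilities is at most $K(6/\alpha^2+1/(1-\alpha))$, whatever the number of rounds. The dependence on $K$ is optimal. The previous bandit guarantee for this objective lost a constant fraction of the optimum.

We also prove a converse. Among symmetric additive objectives that are differentiable and strictly concave, only the $\alpha$-fair utilities with $\alpha\le1$ can be learned. For $\alpha>1$ the best competitive ratio jumps to exactly $K/k$, which uniform random selection already achieves.

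## I. Introduction

### A. Background

Synchronous FL aggregates the updates that arrive before a deadline. Devices lose power or connectivity at different and changing rates, so an invitation need not produce an update. Inviting reliable clients yields more updates, but it concentrates training on a small part of the data.

Huang et al. [1] model this conflict as an adversarial bandit problem. Their algorithm E3CS maximizes the total number of returned updates, called *cumulative effective participation* (CEP), while inviting each client with probability at least a fairness quota.

### B. Motivations

A quota constrains invitations, whereas the model is shaped by the updates that arrive. Moreover, CEP is linear, so it is maximized by leaving all but $k$ clients at the quota, even clients that are almost as reliable as the best. It is more direct to count the updates $N_i$ returned by each client and to maximize a concave function of these counts. The usual choice is the $\alpha$-fair utility [2]. It is CEP at $\alpha=0$ and proportional fairness at $\alpha=1$, and it approaches max–min fairness as $\alpha\to\infty$.

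Such an objective is not a sum over rounds. The value of today's update depends on how often the same client will be reachable later. In general allocation problems this makes vanishing regret impossible [3], [5], and existing algorithms settle for a constant-factor approximation [3], [4].

Client selection has additional structure, because an invitation can benefit only the invited client. We show that this structure removes the approximation factor, and we determine for which additive objectives it does so.

### C. Contributions

- **Constant regret.** For $0<\alpha<1$, our algorithm matches the best fixed allocation once each client is credited with $O_\alpha(\log(N_i+2))$ extra updates. Its regret in utility is bounded independently of the horizon (Theorem 1). This holds under bandit feedback, for every $k$, every constant quota and arbitrary client weights.
- **A lower bound.** For $k\le K/2$, regret $\Omega(K/(\alpha(1-\alpha)))$ is unavoidable (Theorem 2).
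- **A characterization.** No other symmetric, additive, differentiable and strictly concave objective is learnable, apart from proportional fairness (Theorem 3). For $\alpha>1$, no algorithm improves on the competitive ratio of uniform selection (Theorem 4).
- **Non-additive objectives.** For $k=1$, the method extends to homogeneous objectives under which clients are gross substitutes, such as fairness both between and within groups (Theorem 5).

To our knowledge, Theorem 1 is the first guarantee for adversarial $\alpha$-fair bandits that has no approximation factor.

## II. Related Works

### A. Client Selection and Participation

E3CS [1] builds on Exp3 [6] and its multiple-play version [7]. Chen et al. [8] also study bandits with minimum selection probabilities. All of these objectives are linear, and their regret bounds grow as $\sqrt T$.

Other FL work compensates for unequal participation through aggregation weights [9] or inverse-availability sampling [10]. Those analyses use stochastic models of availability.

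### B. Online Learning with Global Objectives

Concave functions of cumulative rewards can be learned in stochastic bandits [11]. Against an adversary, long-term constraints and objectives often force linear regret [12], [13].

Even-Dar et al. [14] obtain vanishing regret under full feedback when a convexity condition holds. For our problem with $k=1$ and no quota, the condition asks that $\|\cdot\|_{(1-\alpha)/\alpha}$ be convex. This holds only for $\alpha\le1/2$.

The closest work is that of Sinha et al. [3], whose job scheduling model is our problem with $k=1$ and full feedback. For $0\le\alpha<1$, they approximate the optimal utility within the factor
$$c_\alpha=(1-\alpha)^{-(1-\alpha)}\le1.445,$$
up to lower-order terms. Chaudhary and Sinha [4] carry this approach over to contextual bandits.

The impossibility results in [3] and [5] use more general allocation models. Theorem 1 shows that, for $0<\alpha<1$, they have no counterpart in client selection.

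### C. Techniques

Following the leader is known to give fast rates for linear losses on curved sets [15]. Our price update resembles an ascending auction with gross substitutes [16]. Two-phase adversaries are standard in impossibility proofs [5], [12]. That additivity and scale invariance force a power utility is classical [17]. What we add in Theorem 3 is that *learnability itself* forces scale invariance.

## III. A Selection Mechanism for Volatile Clients

There are $K$ clients and $T$ rounds, and $1\le k<K$. Before training starts, an adversary fixes an array $x_{i,t}\in\{0,1\}$. Client $i$ would meet the deadline of round $t$ exactly when $x_{i,t}=1$. Each round has three stages.

**Allocation.** The server chooses $p_t$ in
$$\mathcal P=\Big\{p:\ \sigma\le p_i\le1,\ \sum_i p_i=k\Big\},$$
where $0\le\sigma<k/K$ is an optional quota.

**Sampling.** It draws a set $A_t$ of $k$ clients with $\Pr(i\in A_t\mid\text{past})=p_{i,t}$, for example by dependent rounding [18]. Successive weighted draws without replacement do not have this property. For $p=(1,\frac12,\frac12)$, they include the first client with probability $5/6$.

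**Feedback.** At the deadline, it observes $x_{i,t}$ for $i\in A_t$ only.

## IV. Problem Formulation

### A. Fair Effective Participation

Define the availability and the effective participation of client $i$ by
$$X_i=\sum_{t=1}^T x_{i,t},\qquad N_i=\sum_{t=1}^T r_{i,t},\qquad r_{i,t}=\mathbb I_{\{i\in A_t\}}x_{i,t}.$$
Let $u_\alpha(n)=n^{1-\alpha}/(1-\alpha)$ for $\alpha\ne1$, and let $u_1=\ln$. Given weights $\omega_i>0$, the problem is
$$\text{P1:}\qquad \max\ \mathbb E\,U_\alpha(N),\qquad U_\alpha(N)=\sum_i\omega_i u_\alpha(N_i).$$

**Definition 1 (Optimal solution and regret).** For an objective $W$, let
$$V(X)=\max_{p\in\mathcal P}W(p\circ X),$$
where $\circ$ is the coordinatewise product. For $W=U_\alpha$, the regret is $R_T=V(X)-\mathbb E\,U_\alpha(N)$.

By concavity, $V(X)$ is at least the expected utility of every fixed sampling rule, including one chosen with knowledge of the whole array.

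### B. Learnable Objectives

To compare different objectives, we evaluate them on participation rates. Let $W:[0,\infty)^K\to[-\infty,\infty)$ be continuous, concave, nondecreasing, and finite on positive vectors.

**Definition 2 (Competitive ratio).** $W$ is *attainable with ratio* $\gamma\ge1$ if there are algorithms and positive numbers $\eta_T\to0$ such that every array satisfies
$$\mathbb E\,W(\gamma N/T+\eta_T\mathbf 1)\ge V(X/T)-\eta_T.$$
It is *learnable* if it is attainable with ratio $1$.

The slack inside $W$ accommodates objectives that equal $-\infty$ when a client never participates.

## V. Solution and Algorithms

In Sections V-A to V-D we fix $0<\alpha<1$ and write $\beta=1-\alpha$ and $u=u_\alpha$.

### A. Preliminary: Following the Leader

The following calculation explains the idea and is not used in the proofs. Take $k=1$, $\sigma=0$ and equal weights, and suppose that $X$ grows continuously and is observed.

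The best allocation so far is $p_i=(X_i/\lambda)^{\beta/\alpha}$, where $\lambda=\|X\|_{\beta/\alpha}$. It satisfies $\|p\circ X\|_\beta=\lambda$. If the server always uses this allocation, integration by parts gives
$$N_i=\int p_i\,dX_i=\alpha\lambda p_i^{1/\beta}+\beta\int p_i^{1/\beta}\,d\lambda .$$
Every vector $p^{1/\beta}$ has $\|p^{1/\beta}\|_\beta=1$, and $\|\cdot\|_\beta$ is superadditive on nonnegative vectors. Hence $\|N\|_\beta\ge\alpha\lambda+\beta\lambda=\lambda$, so nothing is lost on any path.

It remains to handle discrete jumps, unobserved availability and the bounds on $p_i$.

### B. An Optimistic Leader with Multiple Plays and a Quota

**Estimates.** The server keeps an estimate $Y_i$ of $X_i$ and updates it by
$$Y_i\leftarrow Y_i\exp\Big(\frac{r_{i,t}}{p_{i,t}Y_i}\Big).\tag{1}$$
This update keeps even the geometric mean of $Y_i$ above $X_i$, which is what a concave utility requires.

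**Probability allocation.** Let $[z]=\min\{1,\max\{\sigma,z\}\}$, and define
$$g(s)=[s^{\beta/\alpha}],\qquad f(\ell)=[(\alpha\ell)^{-\beta}],\qquad d(y,\ell)=\max\{g(y/\ell),f(\ell)\}.$$
A common price $\lambda>0$ gives client $i$ the individual price $\ell_i=\lambda\omega_i^{-1/\beta}$ and the *demand* $d(Y_i,\ell_i)$. The server raises $\lambda$ until the demands sum to $k$.

**Lifting.** The term $f$ provides exploration. If it determines a client's probability, the server raises that client's estimate to match.

### C. Algorithm

> **Algorithm 1: Optimistic-Leader Client Selection (OLCS)**
>
> Start with $Y=0$ and $\lambda_0=0$. In round $t$:
> 1. Let $\lambda_t$ be the smallest positive $\lambda\ge\lambda_{t-1}$ at which the demands sum to $k$. Let $p_{i,t}$ be these demands.
> 2. Set $Y_i\leftarrow\max\{Y_i,\,1/(\alpha p_{i,t})\}$ for every $i$.
> 3. Sample $A_t$ with inclusion probabilities $p_t$ and collect the updates.
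> 4. Apply (1) to every client.

OLCS does not need to know $T$. Step 1 is a one-dimensional monotone root search.

**Claim 1.** *The price $\lambda_t$ exists. After step 2, we have $p_{i,t}=g(Y_i/\ell_i)$ and $p_{i,t}Y_i\ge1/\alpha$, and $p_t$ maximizes $U_\alpha(p\circ Y)$ over $\mathcal P$.*

*Proof.* Total demand is continuous and nonincreasing in $\lambda$, with limit $K\sigma<k$. In round 1 it equals $K$ for small $\lambda$. In later rounds it is at least $k$ at $\lambda_{t-1}$, because estimates never decrease. So $\lambda_t$ exists.

Put $y_0(\ell)=1/(\alpha f(\ell))$ and $a=(\alpha\ell)^{-\beta}$, so that $f=[a]$. Then $(y_0/\ell)^{\beta/\alpha}=f\cdot(a/f)^{1/\alpha}$ lies on the same side of $f$ as $a$ does. Therefore $g(y_0/\ell)=f$. Step 2 thus replaces $Y_i$ by $\max\{Y_i,y_0(\ell_i)\}$, which gives the two stated relations.

Finally, $g(Y_i/\ell_i)$ maximizes the concave function $p\mapsto\omega_iu(pY_i)-\lambda_t^\beta p$ on $[\sigma,1]$. Summing over $i$ proves optimality. ∎

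### D. Theoretical Regret Guarantee

**Theorem 1 (Constant regret).** *Let $b(n)=\dfrac2{\alpha^2}+\dfrac2\alpha\ln(2n+2)$. For every $T$ and every array, OLCS satisfies*
$$\mathbb E\sum_i\omega_i\,u_\alpha\big(N_i+b(N_i)\big)\ \ge\ V(X).\tag{2}$$
*Consequently,*
$$R_T\le\Big(\frac6{\alpha^2}+\frac1{1-\alpha}\Big)\sum_i\omega_i .$$
*If all $\omega_i=1$, then (2) also holds with $b=\frac2\alpha\ln(11KT)$, and*
$$R_T\le K\Big(\frac2\alpha\ln(11KT)+\frac1{1-\alpha}\Big).$$

*Proof.* See Appendix A. ∎

**Theorem 2 (Lower bound).** *Let $\omega_i=1$, $\sigma=0$, $k\le K/2$ and $T\ge K/(k\alpha^2)$. Every algorithm has*
$$R_T\ge \frac{cK}{\alpha(1-\alpha)}$$
*on some array, where $c>0$ is an absolute constant.*

*Proof.* See Appendix B. ∎

*Remark.* For fixed $\alpha$, the minimax regret in this setting is therefore $\Theta(K)$. Uniformly in $\alpha$, the bounds differ by a factor $O(\min\{1/\alpha,\ln(KT)\})$.

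*Remark.* The proof of Theorem 1 uses only that $r_{i,t}\in[0,1]$ has conditional mean $p_{i,t}x_{i,t}$. It therefore covers fractional job scheduling [3], where $r_{i,t}=p_{i,t}x_{i,t}$ and $x_{i,t}\in[0,1]$. In that model OLCS is deterministic, so the guarantee also holds against adaptive adversaries. It replaces the factor $c_\alpha$ by $1$.

### E. Which Objectives Can Be Learned

In this subsection $\sigma=0$. The negative statements hold even if the server observes all of $x_{1,t},\dots,x_{K,t}$ after each round.

**Theorem 3 (Characterization).** *Let $u:(0,\infty)\to\mathbb R$ be increasing, strictly concave and differentiable, with $u(0)$ defined as a limit. Then $W(n)=\sum_iu(n_i)$ is learnable if and only if, up to a positive affine transformation, one of the following holds:*

1. *$u=u_\alpha$ on $(0,1]$ for some $0<\alpha<1$;*
2. *$u=\ln$ on $(0,k/K]$.*

**Theorem 4 (Beyond proportional fairness).** *For every $\alpha>1$, the smallest ratio with which $\sum_i u_\alpha(n_i)$ is attainable is $K/k$. Uniform random selection attains it.*

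*Proofs.* See Appendix C. ∎

*Remark.* In case 2 of Theorem 3, the uniform allocation is optimal for every array. This is why rates above $k/K$ do not matter there. Objectives such as $\sum_i\ln(1+n_i)$ and $\sum_i(n_i+\sqrt{n_i})$ are not learnable, although the latter is a sum of two learnable objectives.

### F. Non-Additive Objectives

Let $k=1$ and $\sigma=0$. Let $W\ge0$ be continuous, concave and homogeneous of degree one, with continuous positive partial derivatives on positive vectors. Normalize $W(\mathbf1)=1$, and assume $w=\min_iW(e_i)>0$.

Suppose that, for every $y>0$, the maximizer $p(y)$ of $W(p\circ y)$ is unique and positive. Suppose also that the following hold for some $\alpha\in(0,1)$.

- **Gross substitutes.** Increasing $y_i$ does not increase $p_j(y)$ for any $j\ne i$.
- **Bounded elasticity.** Multiplying $y_i$ by $c\ge1$ multiplies $p_i(y)$ by at most $c^{(1-\alpha)/\alpha}$.

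**Theorem 5.** *Under these assumptions, a variant of OLCS satisfies, for every nonzero array,*
$$\mathbb E\ln W(N+b\mathbf1)\ge\ln V(X),\qquad b=\frac7\alpha\ln\frac{5T}{\alpha w}.$$
*In particular, $W$ is learnable.*

*Proof.* See Appendix D. ∎

## VI. Examples

These examples are calculations; we report no simulations.

**The tradeoff.** The experiments of [1] use $K=100$, $k=20$ and four equal classes with success rates $0.1$, $0.3$, $0.6$ and $0.9$. With equal weights and $\sigma=0$, the optimal probabilities for these rates are as follows.

| $\alpha$ | Rate 0.1 | Rate 0.3 | Rate 0.6 | Rate 0.9 | Success ratio |
|---|---|---|---|---|---|
| $\to0$ | 0 | 0 | 0 | 0.800 | 0.900 |
| $1/3$ | 0.006 | 0.057 | 0.227 | 0.510 | 0.766 |
| $1/2$ | 0.042 | 0.126 | 0.253 | 0.379 | 0.668 |
| $1$ | 0.200 | 0.200 | 0.200 | 0.200 | 0.475 |

The learnable range thus runs from greedy selection to uniform selection. For $\alpha>1$, the optimum would favor the unreliable clients.

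**A quota cannot replace the objective.** Let $k=1$ and $\alpha=1/2$. Suppose that one client has $X_i=T$, another $\sqrt K-1$ have $X_i=T/2$, and the rest have $X_i=0$. For every quota, the CEP-optimal allocation has $\sum_i\sqrt{p_iX_i}\le2\sqrt T$. Without a quota, splitting evenly among the available clients gives at least $K^{1/4}\sqrt{T/2}$.

**Variance.** If client $i$ supplies $N_i$ independent observations of unit variance, the average of the client means has variance $K^{-2}\sum_i1/N_i$. Minimizing this is the case $\alpha=2$. By Theorem 4, no selection rule has a better worst-case ratio for it than uniform selection.

**Group fairness.** Partition the clients into groups $G$, and let
$$W(n)\propto\Big(\sum_G\|n_G\|_{\beta_1}^{\beta_0}\Big)^{1/\beta_0},\qquad 0<\beta_0\le\beta_1<1.$$
With $q_j=\beta_j/(1-\beta_j)$, the optimum is $p_i(y)\propto y_i^{q_1}\|y_G\|_{q_1}^{q_0-q_1}$ for $i\in G$. Theorem 5 applies with $\alpha=1-\beta_1$.

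## VII. Conclusion and Future Prospect

Under adversarial volatility, the $\alpha$-fair tradeoffs with $0<\alpha<1$ can be learned with regret that does not grow with time. Proportional fairness marks the boundary, and beyond it uniform selection has the best worst-case ratio.

Several questions remain. The exact dependence on small $\alpha$ is open, as is bandit feedback against adaptive adversaries. For non-additive objectives we have only a sufficient condition, and only for $k=1$. Finally, our guarantees concern participation. Translating them into training loss requires assumptions on the data and on the local updates.

## Appendix A. Proof of Theorem 1

### A. Preliminary Facts

For an individual price $\ell$, put $\mu(z)=z\,g(z/\ell)$. By the proof of Claim 1, $\mu(y_0(\ell))=1/\alpha$.

**Fact 1.** $e^z\le1+z+z^2$ for $z\le1$.

**Fact 2.** The function $\mu$ is increasing, and $\mu(ze^v)\le e^{v/\alpha}\mu(z)$ for $v\ge0$. The function $\mu(z)-\ell g(z/\ell)^{1/\beta}$ is nondecreasing. It is negative where $g$ is clipped at $\sigma$, zero where $g$ is not clipped, and positive where $g$ is clipped at $1$.

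**Fact 3.** Since $s=g(s)^{\alpha/\beta}$ wherever $g$ increases,
$$\int_{s_1}^{s_2}s\,dg(s)=\beta\big(g(s_2)^{1/\beta}-g(s_1)^{1/\beta}\big).$$

**Fact 4.** For $F,a\ge0$ and $M>0$,
$$u(F+a)\le u(M)+M^{-\alpha}(F-M)+\int_0^a\min\{M^{-\alpha},z^{-\alpha}\}\,dz .$$
For $a\le M$ this is the tangent bound at $M$. For $a>M$ it reads $u(F+a)\le u(a)+M^{-\alpha}F$, which follows from concavity.

### B. Lower Bound on the Estimates

Let $Y_i$ and $Y_i^+$ be the estimate before and after step 4 of round $t$. Then
$$\mathbb E[\ln Y_i^+\mid\text{past}]=\ln Y_i+x_{i,t}/Y_i\ge\ln(Y_i+x_{i,t}).$$
The map $z\mapsto\ln(e^z+x_{i,t})$ is convex, and $x_{i,t}$ is not random. By Jensen's inequality, $\exp(\mathbb E\ln Y_i)$ grows by at least $x_{i,t}$ in this step. Lifting can only increase it. So the final estimates satisfy
$$\exp(\mathbb E\ln Y_i)\ge X_i,\qquad\text{and hence}\qquad \mathbb E\,Y_i^\beta\ge X_i^\beta.\tag{3}$$

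### C. Lower Bound on Effective Participation

This subsection and the next hold on every sample path.

Run steps 1 and 2 once more after round $T$, and call the results $\lambda$, $p$ and $Y$. For $v\in(0,1]$, let $t$ be the round with $\lambda_{t-1}<v\lambda\le\lambda_t$. Let $P_i(v)$ be the demand of client $i$ at price $v\lambda$, computed from its estimate at the start of that round. Demands are nonincreasing in the price, so
$$\sum_iP_i(v)\ge k=\sum_ip_i.\tag{4}$$

Fix a client and drop its index. Define the potential
$$G(y,\ell)=\int_0^y\Big(g(z/\ell)-\frac1{\alpha z}\Big)_+dz .$$
It vanishes for $y\le y_0(\ell)$. We follow $G$, evaluated at the current estimate and individual price, through the algorithm.

*Step 1.* Differentiating under the integral and using Fact 3 gives
$$\partial_\ell G(y,\ell)=-\beta\big(d(y,\ell)^{1/\beta}-f(\ell)^{1/\beta}\big).$$

*Step 2.* Lifting raises an estimate only as far as $y_0(\ell)$, so it leaves $G$ unchanged.

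*Step 4.* Let $r=r_{i,t}$, and let $m'\ge1/\alpha$ be the current value of $p_{i,t}Y_i$. The logarithm of the estimate grows by $r/m'$. By Facts 2 and 1, the increase in $G$ is at most
$$\int_0^{r/m'}\Big(m'e^{v/\alpha}-\frac1\alpha\Big)dv=\alpha m'\big(e^{r/(\alpha m')}-1\big)-\frac r{\alpha m'}\le r+\frac{r^2-r}{\alpha m'}\le r.\tag{5}$$

From now on, $\ell$ denotes the final individual price and $m=pY$. The potential starts at zero, so summing all its changes gives
$$G(Y,\ell)+\beta I\le N,\qquad I=\ell\int_0^1\big(P(v)^{1/\beta}-f(v\ell)^{1/\beta}\big)dv\ge0.\tag{6}$$

Put $D=\ell\big(p^{1/\beta}-f(\ell)^{1/\beta}\big)$. Integration by parts and Fact 3 give
$$G(Y,\ell)=m-\frac1\alpha-\beta D-\frac1\alpha\ln\frac Y{y_0(\ell)}.\tag{7}$$
By Fact 2, $d\ln z\ge\alpha\,d\ln\mu(z)$. Therefore
$$N\ge G(Y,\ell)\ge\alpha\int_{1/\alpha}^m\Big(\mu-\frac1\alpha\Big)\frac{d\mu}\mu=\alpha m-1-\ln(\alpha m)\ge\frac{\alpha m}2-1.$$
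Since $p\ge f(\ell)$, it follows that
$$Y/y_0(\ell)\le\alpha m\le2N+2.\tag{8}$$

### D. Upper Bound on the Leader's Utility

Put
$$\rho=\ell p^{1/\beta},\qquad \rho_v=\ell P(v)^{1/\beta},\qquad h_v=m+\rho_v-\rho.$$
By Fact 2, one of three cases holds:

- $m=\rho$;
- $m>\rho$ and $p=1$, so that $\rho_v\le\rho$;
- $m<\rho$ and $p=\sigma$, so that $\rho_v\ge\rho$.

In each case $h_v\ge0$, and concavity gives $u(\rho_v)-u(\rho)\le u(h_v)-u(m)$. Since $\beta(u(\rho_v)-u(\rho))=\ell^\beta(P(v)-p)$, we obtain
$$u(m)+\ell^\beta\int_0^1(P(v)-p)\,dv\le S,\qquad S=\alpha u(m)+\beta\int_0^1u(h_v)\,dv .$$
The product $\omega_i\ell_i^\beta=\lambda^\beta$ is the same for all clients. Multiplying by $\omega_i$, summing over clients and applying (4) yields
$$U_\alpha(p\circ Y)\le\sum_i\omega_iS_i.\tag{9}$$

To bound $S$, write $h_v=F_v+a_v$, where
$$F_v=\ell\big(P(v)^{1/\beta}-f(v\ell)^{1/\beta}\big)+\Big(m-\frac1\alpha-D\Big),$$
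$$a_v=\frac1\alpha+\ell\big(f(v\ell)^{1/\beta}-f(\ell)^{1/\beta}\big).$$
The first term of $F_v$ is nonnegative by the definition of demand. The second is nonnegative by Fact 2, applied between $y_0(\ell)$ and $Y$. Also, $f(\ell)^{1/\beta}$ is $1/(\alpha\ell)$ clipped to $[\sigma^{1/\beta},1]$, so $0\le a_v\le1/(\alpha v)$. By (6)–(8),
$$\alpha m+\beta\int_0^1F_v\,dv=G(Y,\ell)+\beta I+1+\frac1\alpha\ln\frac Y{y_0(\ell)}\le N+1+\frac{\ln(2N+2)}\alpha.\tag{10}$$

Let $M=N+b(N)\ge1/\alpha$. The set $\{v:a_v>z\}$ has measure at most $\min\{1,1/(\alpha z)\}$. Hence
$$\int_0^1\!\!\int_0^{a_v}\min\{M^{-\alpha},z^{-\alpha}\}\,dz\,dv\le\frac{M^{-\alpha}}\alpha\Big(1+\ln(\alpha M)+\frac1\alpha\Big).$$
Apply Fact 4 to $u(m+0)$ and to $u(F_v+a_v)$. Using (10) and $1+\beta(1+\alpha)/\alpha^2=1/\alpha^2$, we get
$$S\le u(M)+M^{-\alpha}\Big(N+\frac1{\alpha^2}+\frac{\ln(2N+2)+\beta\ln(\alpha M)}\alpha-M\Big).$$
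Now
$$\alpha M=\alpha N+\frac2\alpha+2\ln(2N+2)\le(2N+2)\Big(\frac32+\frac1\alpha\Big)\le(2N+2)e^{1/\alpha}.$$
So the bracket above is nonpositive, and
$$S\le u(N+b(N)).\tag{11}$$

### E. Combining the Bounds

Let $p^*$ attain $V(X)$. By (11), (9), Claim 1 and (3),
$$\mathbb E\sum_i\omega_iu(N_i+b(N_i))\ge\mathbb E\,U_\alpha(p\circ Y)\ge\mathbb E\,U_\alpha(p^*\circ Y)\ge V(X).$$
This proves (2).

For $n\ge1$, using $n^{-\alpha}\ln n\le1/(e\alpha)$,
$$u(n+b(n))-u(n)\le n^{-\alpha}\Big(\frac2{\alpha^2}+\frac2\alpha\ln(4n)\Big)\le\frac6{\alpha^2}.$$
For all $n,b\ge0$, we also have
$$u(n+b)-u(n)\le u(b)\le\frac1\beta+b.\tag{12}$$
Since $b(n)\le6/\alpha^2$ for $n<1$, the first regret bound follows.

Now let all $\omega_i=1$, so that $\ell$ is common to all clients. Some client $j$ has $p_j\ge k/K>\sigma$, and Fact 2 gives $p_jY_j\ge\ell p_j^{1/\beta}$. By (8), $\beta\ln_+(\alpha\ell)\le\ln(K(2T+2))$.

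Moreover, $a_v\le1/\alpha+\min\{\ell,1/(\alpha v)\}$, so $\int_0^1a_v\,dv\le(2+\ln_+(\alpha\ell))/\alpha$. Jensen's inequality and (10) give
$$S\le u\Big(\alpha m+\beta\int_0^1h_v\,dv\Big)\le u\Big(N+\frac{2+2\ln(2T+2)+\ln K}\alpha\Big)\le u\Big(N+\frac2\alpha\ln(11KT)\Big).$$
Using this in place of (11), and then (12), proves the remaining statements. ∎

## Appendix B. Proof of Theorem 2

In both constructions, all clients fail after some round $T_0\le T$.

### A. Large $\alpha$

Let all clients be available for $T_0=\lfloor K/(2k)\rfloor$ rounds, and put $z=kT_0/K\in[\frac14,\frac12]$. Then $V(X)=Kz^\beta/\beta$. The counts $N_i$ are integers, so $U_\alpha(N)\le\sum_iN_i/\beta=Kz/\beta$. Hence
$$R_T\ge\frac{Kz(z^{-\alpha}-1)}\beta\ge\frac{K\alpha\ln2}{4\beta}.$$
This proves the theorem whenever $\alpha$ exceeds a fixed absolute constant.

### B. Small $\alpha$

Let $\epsilon=48\alpha\le\frac12$, $H=\lfloor K/2\rfloor\ge k$ and $n=kT_0/H$. Draw independent uniform signs $\theta_i$. Given these, let the $x_{i,t}$ for $t\le T_0$ be independent Bernoulli variables with means $(1+\epsilon\theta_i)/2$.

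*The optimum.* Form $H$ disjoint pairs of clients. In each pair, give probability $k/H$ to a client with the larger sign. That sign has mean $1/2$. Since $(X_i/T_0)^\beta\ge X_i/T_0$ and $H\ge K/3$,
$$\beta\,\mathbb EV(X)\ge Hn^\beta\frac{1+\epsilon/2}2\ge\frac12Hn^\beta+4K\alpha n^\beta.\tag{13}$$

*The algorithm.* Fix a client. We may generate the outcomes of its successive invitations in advance. Let $\hat\theta_s$ be the posterior mean of its sign given these outcomes up to the $s$th success.

The quantity $\mathbb E|\hat\theta_s|$ is the total variation distance between the laws of $s$ geometric waiting times under the two signs. Each waiting time contributes Kullback–Leibler divergence
$$\frac{2\epsilon}{1+\epsilon}\ln\frac{1+\epsilon}{1-\epsilon}\le8\epsilon^2.$$
By Pinsker's inequality, $\mathbb E|\hat\theta_s|\le2\epsilon\sqrt s$.

The signs are independent, so the client's posterior depends only on its own observed outcomes. Failures lower the posterior mean. An invitation made after exactly $s-1$ successes therefore succeeds with conditional probability $\pi\le(1+\epsilon\hat\theta_{s-1})/2$, which implies $1\ge2\pi(1-\epsilon\hat\theta_{s-1})$.

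If $Q$ is the number of invitations that this client receives up to round $T_0$, summing over them gives
$$\mathbb EQ\ge2\,\mathbb E\sum_{s=1}^N(1-\epsilon\hat\theta_{s-1}).$$
Since $N^\beta\le\sum_{s=1}^Ns^{-\alpha}$,
$$\mathbb E\Big[N^\beta-\frac12n^{-\alpha}Q\Big]\le n^{-\alpha}\sum_{s\ge1}\mathbb E\Big((n/s)^\alpha-1+\epsilon\hat\theta_{s-1}\Big)_+ .$$
Put $\Gamma=e^{96}$. The terms with $s>\Gamma n$ vanish, because $e^{-2\epsilon}\le1-\epsilon$. Also $\sum_{s\le n}((n/s)^\alpha-1)\le n\alpha/\beta\le2n\alpha$. The invitations to all clients total $Hn$, so
$$\beta\,\mathbb EU_\alpha(N)\le\frac12Hn^\beta+Kn^\beta\big(2\alpha+2\epsilon^2\Gamma^{3/2}\sqrt n\big).\tag{14}$$

Choose an absolute constant $c_0\in(0,1]$ such that $n\le c_0/\alpha^2$ implies $2\epsilon^2\Gamma^{3/2}\sqrt n\le\alpha$. For small enough $\alpha$, some $T_0\le T$ gives $c_0/(2\alpha^2)\le n\le c_0/\alpha^2$. Then $n^{-\alpha}\ge\alpha^{2\alpha}\ge1/e$.

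By (13) and (14), the average regret is at least $K\alpha n^\beta\ge c_0K/(2e\alpha)$. Some array has at least this regret. ∎

## Appendix C. Proofs of Theorems 3 and 4

### A. A Two-Phase Adversary

**Lemma 1.** *Let $W$ be attainable with ratio $\gamma$, possibly under full feedback. Fix $s\in(0,1)$ and $v\in(0,1]^K$. There is $a\in\mathcal P$ such that, for every $z\in[0,1]^K$,*
$$\max_{q\in\mathcal P}W\big(\gamma(s\,a\circ v+(1-s)\,q\circ z)\big)\ge V(sv+(1-s)z).\tag{15}$$

*Proof.* Draw independent Bernoulli entries, with means $v_i$ in the first $\lfloor sT\rfloor$ rounds and $z_i$ afterwards. Let $a_T,q_T\in\mathcal P$ be the averages of $\mathbb Ep_t$ over the two phases.

The vector $a_T$ does not depend on $z$. Pass to a subsequence on which $a_T\to a$. For a given $z$, pass to a further subsequence on which $q_T\to q$. Then
$$\mathbb EN/T\to s\,a\circ v+(1-s)\,q\circ z.$$

Let $\mathcal E_T$ be the event that $X/T$ is within $T^{-1/4}$ of $sv+(1-s)z$. Its probability tends to one, so $\mathbb E[N/T\mid\mathcal E_T]$ has the same limit. Applying Definition 2 to each array in $\mathcal E_T$, and then Jensen's inequality, gives
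$$W\big(\gamma\,\mathbb E[N/T\mid\mathcal E_T]+\eta_T\mathbf1\big)\ge\inf_{\mathcal E_T}V(X/T)-\eta_T.$$
Letting $T\to\infty$ proves (15), by continuity of $W$. ∎

### B. Proof of Theorem 4

**Lower bound.** Suppose that a ratio $\gamma<K/k$ is attainable, and choose $\pi\in(\gamma k/K,1)$. Apply Lemma 1 with $v=\mathbf1$. Some client $j$ has $a_j\le k/K$; take $z=\mathbf1-e_j$.

On the right side of (15), give client $j$ probability $\pi$ and split the rest evenly. With $u=u_\alpha$, we obtain
$$u(\gamma sk/K)+(K-1)u(\gamma)\ge u(\pi s)+(K-1)\,u\Big(\frac{k-\pi}{K-1}\Big).$$
For $\alpha>1$, the difference $u(\pi s)-u(\gamma sk/K)$ tends to $+\infty$ as $s\to0$. This is a contradiction. The argument uses the form of $u$ only near zero.

**Upper bound.** Under independent uniform selection, $N_i$ is binomial with mean $kX_i/K$. Let $\eta=T^{-1/4}$ and $1\le\gamma\le K/k$. For any increasing $u$, Hoeffding's inequality gives
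$$\mathbb E\,u(\gamma N_i/T+\eta)\ge u\Big(\frac{\gamma kX_i}{KT}\Big)-e^{-2T\eta^2/\gamma^2}\big(u(1)-u(\eta)\big).\tag{16}$$
For $u=u_\alpha$ the last term tends to zero. Take $\gamma=K/k$ and use $V(X/T)\le\sum_iu(X_i/T)$. ∎

### C. Proof of Theorem 3

**Sufficiency.** In case 1, Theorem 1 gives regret $O(T^{-\beta})$ on the scale of rates.

In case 2, the uniform allocation satisfies the optimality conditions for every $X/T\in(0,1]^K$. If some $X_i=0$, then $V(X/T)=-\infty$ and there is nothing to prove. So (16) with $\gamma=1$ shows that $W$ is learnable.

**Necessity, step 1: scale invariance.** Suppose that $W$ is learnable. For $v>0$, let $p(v)$ be the unique maximizer of $W(p\circ v)$. Take $v\in(0,1)^K$ such that $p=p(v)\in(0,1)^K$. We show that
$$p(sv)=p(v)\qquad\text{for all }s\in(0,1).\tag{17}$$

Apply Lemma 1 with $\gamma=1$. The choice $z=0$ forces $a=p(sv)$. The choice $z=v$ forces the unique maximizer $q$ in (15) to satisfy
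$$sa+(1-s)q=p.$$

Now take $z=v+\tau e_i$ with $|\tau|$ small, and let $q^\tau$ be the maximizer in (15). By compactness and uniqueness, $q^\tau\to q$ as $\tau\to0$. The point $n^\tau=(sa+(1-s)q^\tau)\circ v$ tends to $p\circ v$ and satisfies $W(n^\tau)\le V(v)$. By concavity, the left side of (15) is
$$W\big(n^\tau+(1-s)q_i^\tau\tau e_i\big)\le V(v)+(1-s)u'(p_iv_i)\,q_i\tau+o(\tau).$$
Using the allocation $p$, the right side of (15) is at least
$$V(v)+(1-s)u'(p_iv_i)\,p_i\tau+o(\tau).$$
Since $u'>0$ and $\tau$ may have either sign, $q_i=p_i$. This holds for every $i$, so $a=p$. This proves (17).

**Step 2: the utility is a power.** Put $\phi(n)=nu'(n)$. For $n=(y,y',\dots,y')$, define
$$p_i=\frac{k\,\phi(n_i)}{\sum_j\phi(n_j)},\qquad v_i=\frac{n_i}{p_i}.$$
Then $v_iu'(p_iv_i)$ does not depend on $i$. Whenever $p,v\in(0,1)^K$, we therefore have $p=p(v)$. By (17) and the optimality conditions at $sv$,
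$$\frac{\phi(sy)}{\phi(y)}=\frac{\phi(sy')}{\phi(y')}\qquad(0<s<1).\tag{18}$$

This applies when $y'<k/K$ and $y$ is close to $y'$. So $\phi(sy)/\phi(y)$ is locally constant in $y$ on $(0,k/K)$, and hence constant there. As a function of $s$, this constant is continuous and multiplicative, so it is a power of $s$. Thus $u'(y)=Cy^{-\alpha}$ on $(0,k/K]$, with $\alpha>0$ by strict concavity.

The lower bound in the proof of Theorem 4 excludes $\alpha>1$. The value $\alpha=1$ gives case 2.

**Step 3: extension when $\alpha<1$.** Fix $y\in[k/K,1)$. As $y'$ decreases from $y$ to $0$, the probability $p_1$ moves continuously from $k/K$ towards $k\ge1$. So some $y'<y$ gives $y<p_1<1$.

For this choice, $0<p_2<k/K$. Also $v_2<v_1<1$, because $v_2u'(y')=v_1u'(y)$. Hence $y'=p_2v_2<k/K$, and (18) applies. Taking $s$ small in (18) gives $\phi(y)=Cy^{1-\alpha}$, which is case 1. ∎

## Appendix D. Proof of Theorem 5

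**The algorithm.** Start with $Y=\mathbf1$. Before each round, while some client has $p_i(Y)Y_i<1/\alpha$, multiply that $Y_i$ by $e^\alpha$. Then sample from $p(Y)$ and apply (1).

Each change raises a single coordinate of $Y$. Interpolate the changes linearly, and define
$$\nu_i=1+\int p_i(Y)\,dY_i.$$

**A pathwise bound.** The allocation $p(y)$ is invariant under scaling $y$. The envelope theorem, the optimality conditions and Euler's identity give
$$\partial_i\ln V(y)=p_i(y)/y_i.$$

We claim that $V(Y)\le W(\nu)$ at every moment. Fix a moment and put $y_i=1/\partial_iW(\nu)$. Euler's identity gives $\sum_i\nu_i/y_i=W(\nu)$. The allocation with coordinates $\nu_i/(y_iW(\nu))$ satisfies the optimality conditions at $y$, so $V(y)=1$.

Writing $\vee$ for the coordinatewise maximum, define
$$\Psi(Z)=\int_0^\infty\ln V\big(y\vee(Z/\tau)\big)\,d\tau .$$
The integrand is at least $(\ln V(Z)-\ln\tau)_+$, so $\Psi(Z)\ge V(Z)$. For positive $Z$, scale invariance and gross substitutes give
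$$\partial_i\Psi(Z)=\frac1{Z_i}\int_0^{Z_i/y_i}p_i\big((\tau y)\vee Z\big)\,d\tau\le\frac{p_i(Z)}{y_i}.$$
The middle expression is always at most $1/y_i$, and $\Psi(0)=0$. Hence $\Psi(\mathbf1)\le\sum_i1/y_i$. Integrating along the path of the estimates proves the claim:
$$V(Y)\le\Psi(Y)\le\sum_i\nu_i/y_i=W(\nu).\tag{19}$$

**The cost of lifting and jumps.** By bounded elasticity, $p_iY_i\le e/\alpha$ throughout a lift. A lift therefore adds at most $(e/\alpha)\,\Delta\ln Y_i$ to $\nu_i$. As in (5), a success adds at most $1+\alpha^{-1}\Delta\ln Y_i$. Thus
$$\nu_i\le N_i+1+\frac e\alpha\ln Y_i.$$

Let $Y^*=\max_iY_i\ge1$. By (19),
$$wY^*\le V(Y)\le T+1+\frac e\alpha\ln Y^*\le\frac{5T}\alpha\sqrt{Y^*}.$$
So $\ln Y^*\le2\ln\frac{5T}{\alpha w}$ at every moment. In particular, the lifting loop terminates, and $\nu\le N+b\mathbf1$.

**Combining the bounds.** The function $\theta\mapsto\ln V(e^\theta)$ has gradient $p(e^\theta)$. We check that it is convex.

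Fix $\xi\in\mathbb R^K$ and $c\in\mathbb R$, and let $S=\{i:\xi_i>c\}$. Passing from $\theta$ to $\theta+\xi-c\mathbf1$ raises the coordinates in $S$ and weakly lowers the others. By gross substitutes and $\sum_ip_i=1$, the total probability of $S$ does not decrease. By scale invariance, the same is true when passing to $\theta+\xi$. Integrating over $c$ gives
$$\langle p(e^{\theta+\xi})-p(e^\theta),\xi\rangle\ge0,$$
so the gradient is monotone.

The proof of (3) applies unchanged. By (19), Jensen's inequality and monotonicity of $V$,
$$\mathbb E\ln W(N+b\mathbf1)\ge\mathbb E\ln V(Y)\ge\ln V\big(e^{\mathbb E\ln Y}\big)\ge\ln V(X).$$
A further use of Jensen's inequality gives $\mathbb EW(N+b\mathbf1)\ge V(X)$. Since $W$ is homogeneous and $b/T\to0$, $W$ is learnable. ∎
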